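# ON THE OPTIMAL BRANCHING NUMBER CONDITION FOR THE INVERSE OF A PIECEWISE AFFINE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n\to R^n$ be piecewise affine, with $f^{-1}$ pseudo-Lipschitzian around $(y^*,x^*)$ and $y^*\in int(ran\,f)$. Gowda and Sznajder showed that $f$ is one-to-one near $x^*$ if every face of codimension two through $x^*$ lies in at most four cells. The general branching number theorem allows $2k$ cells in codimension $k$. We show that the optimal number is $3k-2$. This bound suffices for any one $k$ between two and the codimension of the smallest face containing $x^*$, whereas $3k-1$ does not suffice even when imposed for all these $k$ together. We also obtain the sharp bound for the index along faces of codimension two, and sharp criteria in terms of the number of exceptional faces and of condition numbers. At boundary points of $int(ran\,f)$, the bound $3k-2$ makes a pseudo-Lipschitzian inverse split into Lipschitzian branches.

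**Key words.** Piecewise affine function, pseudo-Lipschitzian mapping, branching number, topological index.

**AMS subject classifications.** 90C33, 49J53, 52B70

## 1. Introduction.

Let $f:R^n\to R^n$ be piecewise affine and let $y^*=f(x^*)$. As in [6], we call $f^{-1}$ *pseudo-Lipschitzian* around $(y^*,x^*)$ when, for some $\alpha>0$ and some neighborhoods $U$ of $x^*$ and $V$ of $y^*$,

$$f^{-1}(y_1)\cap U\subseteq f^{-1}(y_2)+\alpha\|y_1-y_2\|B\qquad(y_1,y_2\in V\cap ran\,f).\tag{1}$$

Here $B$ is the closed Euclidean unit ball. Our subject is the question of when (1) forces $f$ to be one-to-one near $x^*$.

Gowda and Sznajder [6] proved that, for $y^*\in int(ran\,f)$, property (1) holds exactly when the matrices of $f$ at $x^*$ have a common nonzero determinantal sign. They also proved that $f$ is then locally one-to-one if its branching number at $x^*$ is at most four. This second statement rests on the branching number theorem of Kuhn and Löwen [8].

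Write $b_k$ for the largest number of cells that contain a face of codimension $k$ through $x^*$, so that $b_2$ is the branching number. In the form given by Scholtes [11, Section 2.3], the branching number theorem requires $b_k\le 2k$ for some $k\ge2$. This is the best condition of its kind that we know.

We show that it can be replaced by

$$b_k\le 3k-2\quad\text{for some }k\ge 2,\tag{2}$$

where $k$ does not exceed the codimension $m$ of the smallest face containing $x^*$. For every $m\ge2$ we construct a function which satisfies (1), is not locally one-to-one, and has $b_k=3k-1$ for all $k=2,\dots,m$. Thus (2) describes all the systems of upper bounds on $b_2,\dots,b_m$ that force local injectivity.

Condition (2) is the first case of a sharp estimate for multiplicities. If the index along a face of codimension two has absolute value $e\ge2$, then $b_k\ge(e+1)k-1$. We also give two other sharp relaxations of the condition $b_2\le4$. One allows $m-2$ faces to violate it. The other allows any $b_2\ge5$, provided the condition numbers of the matrices are below $1+\sec(2\pi/b_2)$.

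Related work has mostly varied the class of functions. Dontchev and Rockafellar [2] derived single-valuedness from the pseudo-Lipschitzian property for variational inequalities over polyhedra, where $b_2\le4$. Ma and Sun [9] extended this to $C^2$-cone reducible sets. Pang and Ralph [10] characterized local invertibility of $PC^1$ functions through the index, and Fusek [3] derived coherent orientation from metric regularity for a wider class of Lipschitzian functions. Our condition number criterion is related to a theorem of Kauranen, Luisto and Tengvall [7], by which a mapping of bounded length distortion with inner dilatation below $2$ is a local homeomorphism. Our threshold decreases to $2$ as $b_2\to\infty$.

Section 4 treats the global case and points on the boundary of the range. Yao and Yang [13] have studied (1) at such points through lower semicontinuity and coderivatives. We show that (2) yields a decomposition of $f^{-1}$ into branches. Gowda and Sznajder obtained a decomposition over $int(ran\,f)$ when $b_2\le4$ and $int(ran\,f)$ is simply connected, and asked whether the last assumption is needed. We prove that it follows from their lower semicontinuity assumption.

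## 2. Preliminaries.

A *piecewise affine function* $f:R^n\to R^n$ is a continuous function given together with a subdivision of $R^n$ into finitely many $n$-dimensional convex polyhedra $\Omega_i$, called *cells*, on which $f(x)=A_ix+a_i$. Two distinct cells are disjoint or meet in a common proper face.

Faces of codimension one and two are called *walls* and *ridges*. Two cells are *adjacent* if they share a wall. For a face $F$, let $K(F)$ be the number of cells containing $F$.

The function is *piecewise linear* if the cells are cones and all $a_i$ vanish. It is *pointed* if, in addition, no cell contains a line. We then use the same letter for a ray of the subdivision and for a vector generating it.

Fix $x^*$. Let $F^*$ be the face having $x^*$ in its relative interior, and let $m$ be its codimension. The *$k$th branching number* of $f$ at $x^*$ is

$$b_k:=\max\{K(F):\ x^*\in F,\ \operatorname{codim}F=k\}\qquad(2\le k\le m).$$

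The *matrices of $f$ at $x^*$* are the $A_i$ with $x^*\in\Omega_i$. If their determinants have one nonzero sign, $f$ is *coherently oriented* at $x^*$. We say that $f^{-1}$ is *lower semicontinuous* at $(f(x),x)$ if every sequence in $ran\,f$ converging to $f(x)$ is the image of a sequence converging to $x$.

THEOREM 2.1 ([6, Theorem 3.2]). *For a piecewise affine $f$ and $y^*=f(x^*)$, the following are equivalent:*

*(a) $y^*\in int(ran\,f)$ and $f^{-1}$ is lower semicontinuous at $(f(x),x)$ for all $x$ near $x^*$;*

*(b) $f$ is an open map on a neighborhood of $x^*$;*

*(c) $f$ is coherently oriented at $x^*$;*

*(d) $y^*\in int(ran\,f)$ and $f^{-1}$ is pseudo-Lipschitzian around $(y^*,x^*)$.*

*If $b_2\le4$ or $index(f,x^*)=\pm1$, they are also equivalent to*

*(e) $f$ maps a neighborhood of $x^*$ one-to-one onto a neighborhood of $y^*$, with a Lipschitzian inverse.*

We write $f_x:=f'(x;\cdot)$, so that $f(x+u)=f(x)+f_x(u)$ for small $u$. Let $x$ lie in the relative interior of a face $F$ of codimension $k$, and suppose that the matrices at $x$ are nonsingular. They agree on the subspace $L$ parallel to $F$ and map it onto a subspace $L'$. Hence $f_x$ induces a pointed piecewise linear function

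$$f_F:R^n/L\to R^n/L',$$

which we regard as a function on $R^k$. Its faces correspond to the faces containing $F$, with the same codimensions and incidences.

A point is *generic* if it is not in the image of a wall. The degree of a piecewise linear function with nonsingular matrices is the sum of the determinantal signs of the cells whose images contain a given generic point.

When $f$ is coherently oriented at $x$, put

$$d(F):=|index(f,x)|=|\deg f_F|\ge1.$$

This is the number of solutions near $x$ of $f(z)=y$ for generic $y$ near $f(x)$. We shall often use the following observation.

(3) *Adjacent cells with the same nonzero determinantal sign are mapped to opposite sides of a hyperplane. Their images therefore have no generic point in common.*

In particular, cells and walls have $d=1$, and (c) implies (e) when $m\le1$.

The next proposition collects standard facts. Part (b) is the covering argument behind the branching number theorem [8], [11].

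PROPOSITION 2.2. *Let $f$ be coherently oriented at $x^*$, and consider faces through $x^*$.*

*(a) If $F\subseteq G$, then $d(G)\le d(F)$.*

*(b) If $d(F)\ge2$ and $\operatorname{codim}F\ge3$, then $F$ is a facet of a face $G$ with $d(G)\ge2$. Consequently every face with $d\ge2$ lies in a ridge with $d\ge2$.*

*(c) Every ridge $S$ satisfies $K(S)\ge2d(S)+1$.*

*(d) If $\operatorname{codim}F=3$, then $\sum_S(d(S)-1)=2(d(F)-1)$, where $S$ runs over the ridges containing $F$.*

*Proof.* (a) Take a point in the relative interior of the face of $f_F$ corresponding to $G$. A generic point near its image has $d(G)$ preimages near it, and $d(F)$ preimages in all.

(b) Let $k=\operatorname{codim}F$. If every ray of $f_F$ has $d=1$, then so does every nonzero face, by (a). By Theorem 2.1, $f_F$ is then a proper local homeomorphism of $R^k\setminus\{0\}$ into itself, and hence a covering map. This space is simply connected, so $d(F)=1$.

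(c) The images of the cells of $f_S$ are sectors whose angles are less than $\pi$ and add up to $2\pi d(S)$.

(d) The function $f_F$ induces a branched covering of the two-sphere by itself, with $d(F)$ sheets and local degrees $d(S)$. Apply the Riemann–Hurwitz formula. □

## 3. Pseudo-Lipschitzian properties and branching numbers.

The following is our main result.

THEOREM 3.1. *Let $f:R^n\to R^n$ be piecewise affine, and let $x^*$ lie in the relative interior of a face of codimension $m\ge2$. Statements (a)–(e) of Theorem 2.1 are equivalent under any one of the following conditions:*

*(i) $b_k\le3k-2$ for some $k\in\{2,\dots,m\}$;*

*(ii) at most $m-2$ of the ridges through $x^*$ lie in more than four cells;*

*(iii) $b_2\ge5$, and every matrix $A$ of $f$ at $x^*$ is nonsingular with*
$$\|A\|\,\|A^{-1}\|<1+\sec(2\pi/b_2).$$

The first part comes from a quantitative statement.

THEOREM 3.2. *Suppose that (a)–(d) of Theorem 2.1 hold. Let $F\subseteq G$ be faces through $x^*$ of codimensions $k$ and $j$, and suppose that $d:=d(G)\ge2$. Then*

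$$K(F)\ge 3k-1+(k-j+2)(d-2).\tag{4}$$

*In particular, every ridge $S$ through $x^*$ satisfies*

$$d(S)\le\max\Big\{1,\ \Big\lfloor\frac{b_k+1}{k}\Big\rfloor-1\Big\}\qquad(2\le k\le m).\tag{5}$$

*Moreover, if $d^*:=|index(f,x^*)|\ge3$, then $b_m\ge4m+2d^*-9$.*

The next result shows that none of the three constants in Theorem 3.1 can be improved, and that (5) is sharp for every multiplicity.

THEOREM 3.3. *Let $2\le m\le n$. In each of the following cases there is a coherently oriented piecewise linear $f:R^n\to R^n$ whose smallest face has codimension $m$ and which has the stated properties at $x^*=0$.*

*(a) Given $e\ge2$, the index is $e$, some ridge $S$ has $d(S)=e$, and $b_k=(e+1)k-1$ for all $k=2,\dots,m$. When $e=2$, exactly $m-1$ ridges lie in more than four cells.*

*(b) Given $m\ge3$, the index is $3$ and $b_m=4m-2$.*

*(c) Given $b\ge5$, the index is $2$, $b_2=b$, and every matrix has condition number $1+\sec(2\pi/b)$.*

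We prepare for the proofs by counting the cells that miss a given ray.

LEMMA 3.4. *Let $v$ be a ray of a subdivision of $R^k$ into pointed cones. Any two cells not containing $v$ are joined by a chain of such cells in which consecutive members are adjacent.*

*Proof.* Let $W$ be the complement of the union of the cells containing $v$. It is open and contains the interior of every other cell. By pointedness, $-v\in W$.

Let $x\in W$ and $0\le t<1$. If $(1-t)x-tv$ belonged to a cell containing $v$, then so would $x$. Hence $W$ is star-shaped about $-v$, and is connected. It remains connected after the faces of codimension at least two are removed. A path in the remaining set gives the required chain. □

LEMMA 3.5. *Let $h$ be a coherently oriented, pointed piecewise linear function on $R^k$ with $d:=|\deg h|\ge2$. Let $v$ be a ray, let $r:=d-d(v)$, and let $N$ be the number of cells not containing $v$. Then*

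*(a) $N\ge d+1$;*

*(b) $N\ge k+2r-1$ if $r\ge1$.*

*Proof.* (a) The image of a cell containing $v$ is a closed pointed cone containing $h(v)$, so it misses a neighborhood of $-h(v)$. A generic point close to $-h(v)$ therefore lies in the images of $d$ cells, none of which contains $v$. By (3), no two of these cells are adjacent. Since $d\ge2$, Lemma 3.4 supplies at least one more cell not containing $v$.

(b) On the cells containing $v$, the function $h$ agrees with $h_v$. So the images of these cells cover almost every point at most $d(v)$ times. The images $C_1,\dots,C_N$ of the other cells then cover almost every point at least $r$ times. Being closed, they cover every point at least $r$ times.

We finish with the standard count for multiple coverings by hemispheres (cf. Gale [4]). Choose linear functionals $\ell_i$ that are positive on $C_i\setminus\{0\}$. Choose $y\ne0$ annihilated by $\min\{N,k-1\}$ of them. At least $r$ of the $\ell_i$ are positive at $y$, and at least $r$ are positive at $-y$. Hence $N\ge\min\{N,k-1\}+2r$, which gives (b). □

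PROPOSITION 3.6. *Let $h$ and $d\ge2$ be as in Lemma 3.5, and let $h$ have $K$ cells. Then $K\ge2d+3k-5$. If $d\ge3$, then also $K\ge2d+4k-9$.*

*Proof.* Put $\nu:=K-2d$. We use induction on $k$. For $k=2$, Proposition 2.2(c) gives $\nu\ge1$.

For $k\ge3$, choose a ray $v$ with $d(v)\ge2$, by Proposition 2.2(b). Put $r=d-d(v)$ and $\nu'=K(v)-2d(v)$. The function induced along the face $v$ acts on $R^{k-1}$, so $\nu'\ge3k-8$ by induction. Lemma 3.5 gives

$$\nu-\nu'\ge d+1\ \text{ if } r=0,\qquad \nu-\nu'\ge k-1\ \text{ if } r\ge1.\tag{6}$$

Thus $\nu\ge3k-5$, except possibly when $k=3$ and $r\ge1$.

In that case $d\ge3$. Let $p$ and $q$ be the numbers of rays and walls. Then

$$p-q+K=2,\qquad 2q=\sum_wK(w)\ge3K,$$

where $w$ runs over the rays. In particular $p\ge2+K/2$. Proposition 2.2(c) and (d) now give

$$\nu=\sum_w\Big(\frac{K(w)}2-d(w)\Big)\ge\frac p2\ge1+\frac{\nu+2d}{4}.$$

Hence $3\nu\ge2d+4\ge10$, and $\nu\ge4$. This proves the first inequality.

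Now let $d\ge3$. For $k\le4$ the second inequality follows from the first. For $k\ge5$, (6) gives $\nu-\nu'\ge4$, and induction applies if $d(v)\ge3$. If $d(v)=2$, then $r\ge1$ and $\nu\ge(3k-8)+(k-1)=4k-9$. □

*Proof (of Theorem 3.2).* Proposition 3.6, applied to $f_G$, gives

$$K(G)\ge3j-1+2(d-2).$$

Choose faces $G=F_j\supset F_{j+1}\supset\dots\supset F_k=F$ with $\operatorname{codim}F_i=i$. The face $F_i$ corresponds to a ray of $f_{F_{i+1}}$, and $d(F_{i+1})\ge d$. By Lemma 3.5(a),

$$K(F_{i+1})-K(F_i)\ge d+1=3+(d-2).$$

Adding these inequalities proves (4).

A ridge $S$ through $x^*$ has a face through $x^*$ of each codimension $k\in\{2,\dots,m\}$. If $d(S)\ge2$, then (4) with $j=2$ gives $b_k\ge(d(S)+1)k-1$, which proves (5). The last assertion is Proposition 3.6 for $f_{F^*}$. □

*Proof (of Theorem 3.1).* Clearly (e) implies (d). Suppose that (a)–(d) hold and (e) fails. Then $d(F^*)\ge2$ by Theorem 2.1, so some ridge $S$ through $x^*$ has $d(S)\ge2$. We show that (i), (ii) and (iii) all fail.

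By (5), $b_k\ge3k-1$ for every $k$. So (i) fails.

Modulo $F^*$, the ridge $S$ is a pointed cone of dimension $m-2$. It therefore has at least $m-2$ facets through $x^*$. For each such facet $E$,

$$2(d(E)-1)>d(S)-1.$$

By Proposition 2.2(d), $E$ lies in a second ridge with $d\ge2$. Different facets give different ridges, since a face containing two facets of $S$ contains $S$. Together with $S$, we have found at least $m-1$ ridges with $d\ge2$. Each lies in at least five cells, so (ii) fails.

Finally, let $H$ be the largest condition number of a matrix at $x^*$. In the quotient Euclidean norms, the matrices of the planar function $f_S$ have condition numbers at most $H$. By Wielandt's inequality, such a matrix maps a sector of angle $\alpha<\pi$ to a sector of angle at most

$$\Phi(\alpha):=2\arctan\big(H\tan(\alpha/2)\big).$$

To check this, note that $\Phi$ increases with $H$, so it suffices to consider $\operatorname{diag}(1,H)$. This matrix changes the polar angle $\theta$ at the rate $H/(\cos^2\theta+H^2\sin^2\theta)$. The rate is even, $\pi$-periodic and nonincreasing on $[0,\pi/2]$. Its integral over an interval of length $\alpha$ is therefore largest on $[-\alpha/2,\alpha/2]$, where it equals $\Phi(\alpha)$. This also shows that $\Phi$ is concave.

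Put $b=K(S)$, so that $5\le b\le b_2$. The angles of the $b$ cells of $f_S$ add up to $2\pi$, and those of their images add up to at least $4\pi$. By concavity, $4\pi\le b\,\Phi(2\pi/b)$. Hence

$$H\ge\frac{\tan(2\pi/b)}{\tan(\pi/b)}=1+\sec\frac{2\pi}b\ge1+\sec\frac{2\pi}{b_2},$$

and (iii) fails. □

The examples in Theorem 3.3(a) and (b) use the idea, going back to Alexander [1], of mapping a simplex onto the complement of a simplex.

*Proof (of Theorem 3.3).* By taking a product with the identity, we may assume $n=m$.

We begin with a general construction. Let $Q\subset R^m$ be a polytope with $0\in int\,Q$. For a facet $G$, let $\ell_G$ be the linear functional equal to $1$ on $G$. Suppose that a point $o$ is *beyond* the facets $G_1,\dots,G_e$, meaning $\ell_{G_i}(o)>1$, and *beneath* all the others, meaning $\ell_G(o)<1$. Suppose also that $G_1,\dots,G_e$ are simplices. Put

$$g(x):=x-\big(\max_G\ell_G(x)\big)\,o.$$

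On the cone $C_G$ over $G$, the function $g$ is linear with determinant $1-\ell_G(o)$. Its range is the cone generated by $Q-o$. This is not all of $R^m$, so $\deg g=0$.

For each $i$, let $w_i$ be the sum of the vertices of $G_i$. Divide $C_{G_i}$ into the $m$ cones generated by $w_i$ and all but one of those vertices. Let $h$ be the piecewise linear function that agrees with $g$ outside the interiors of the $C_{G_i}$ and satisfies

$$h(w_i)=-g(w_i).$$

On each new cell this reverses the sign of the determinant. So all determinants of $h$ are positive.

The vector $h(w_i)$ and the images of the vertices of $G_i$ sum to zero. Hence the images of the $m$ new cells tile the closure of the complement of $g(C_{G_i})$. At a generic point, the contribution $-1_{g(C_{G_i})}$ to $\deg g$ is thus replaced by $1-1_{g(C_{G_i})}$. It follows that $\deg h=e$.

(a) Let $P$ be the polygon with vertices $(i,i^2)$, $0\le i\le e$. For large $T$, the point $(e/2,-T)$ is beyond its $e$ lower edges and beneath its upper edge.

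Take a pyramid $m-2$ times. Each time, replace the chosen point by its midpoint with the new apex. The new point is beneath the base, and it lies on the same side of each other facet as before. After a translation, we obtain $Q$ and $o$ as above. The facets of $Q$ are:

- the $e+1$ simplices spanned by an edge of $P$ and all the apexes;
- the $m-2$ polytopes spanned by $P$ and all but one of the apexes.

Here $G_1,\dots,G_e$ come from the lower edges. Let $G_0$ come from the upper edge.

Let $S$ be the ridge generated by all the apexes, with $S=\{0\}$ if $m=2$. Choose a convex combination $\ell$ of $\ell_{G_0}$ and $\ell_{G_1}$ with $\ell(o)=1$. Then $\ell\circ g\le0$, with equality on $S$. So the planar function $g_S$ is not onto and has degree zero. In passing from $g_S$ to $h_S$, each of the $e$ negatively oriented image sectors is replaced by two positively oriented sectors tiling its complement. Hence $d(S)=e$.

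We now count the cells containing a face of codimension $k\ge2$. A face containing some $w_i$ lies in $k+1$ cells. Any other face is generated by a face of $P$ of dimension $t-1$, where $0\le t\le3$, together with $m-k-t$ apexes. It lies in $k+t-2$ of the cones over facets of the second kind. Each $C_{G_i}$ with $i\ge1$ that contains it contributes $k$ further cells, and $C_{G_0}$ contributes at most one. The total is therefore:

- exactly $(k-2)+ek+1=(e+1)k-1$ for $t=0$;
- at most $3k-1$ for $t=1$;
- at most $2k$ for $t=2$;
- exactly $k+1$ for $t=3$.

Thus $b_k=(e+1)k-1$.

When $e=k=2$, five cells occur only for $S$ and for the ridges with $t=1$ through the common vertex of the two lower edges. There are $m-2$ ridges of the latter kind.

(b) Let $Q$ be a simplex, and let $o$ have three negative and $m-2$ positive barycentric coordinates. Then $\deg h=3$, and there are $3m+(m-2)$ cells.

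(c) Put $\omega=\exp(2\pi i/b)$. Map $\omega^j$ to $\omega^{2j}$, and extend linearly to the $b$ sectors between these points. The degree is $2$, and each matrix has singular values

$$\frac{\cos(2\pi/b)}{\cos(\pi/b)}<1<\frac{\sin(2\pi/b)}{\sin(\pi/b)}.$$

Take the product with the identity of $R^{m-2}$, subdivided into orthants. The condition numbers are unchanged, and every ridge lies in $b$ cells or in four. □

**Remarks.** The proof of Theorem 3.1 allows the three conditions to be mixed. It suffices that, with at most $m-2$ exceptions, each ridge $S$ through $x^*$ has one of two properties. Either $S$ contains a face $F\ni x^*$ with $K(F)\le3\operatorname{codim}F-2$, or $K(S)\ge5$ and the matrices along $S$ have condition numbers below $1+\sec(2\pi/K(S))$.

Theorem 3.3(a) shows that (4) is attained whenever $d=2$ or $j=2$. We do not claim that it is sharp in the other cases. For $m\ge3$, the least number of cells at $x^*$ that permits index $3$ is $4m-3$ or $4m-2$. We do not know the exact number for a general index.

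We close the section with the corresponding statement for a $PC^1$ function $g$, that is, a continuous selection of finitely many $C^1$ functions. Such a function is *coherently oriented* at $x^*$ if the Jacobians at $x^*$ of its essentially active selections have one nonzero determinantal sign.

THEOREM 3.7. *Let $g$ be a $PC^1$ function from a neighborhood of $x^*\in R^n$ into $R^n$. Suppose that $h:=g'(x^*;\cdot)$ has a subdivision satisfying (i), (ii) or (iii) at the origin. Then $g$ has property (e) if and only if it is coherently oriented at $x^*$.*

*Proof.* Pang and Ralph [10] showed that (e) holds if and only if $g$ is coherently oriented at $x^*$ and has index $\pm1$ there. So let $g$ be coherently oriented at $x^*$. The matrices of $h$ are among the essentially active Jacobians [11, Proposition 4.1.3]. By Theorem 3.1, $h$ has index $\pm1$. We have $\|h(u)\|\ge c\|u\|$ for some $c>0$, and

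$$g(x^*+u)-g(x^*)-h(u)=o(\|u\|).$$

The linear homotopy therefore shows that $g$ has the same index. □

## 4. The behavior of the inverse on the range.

In this section $f$ need not be open. We put $Y:=ran\,f$ and $D:=int\,Y$. We say that $f^{-1}$ is lower semicontinuous *on $Y$* if it is so at every point $(f(x),x)$.

THEOREM 4.1. *Let $f:R^n\to R^n$ be piecewise affine, with $D\ne\emptyset$ and $f^{-1}$ lower semicontinuous on $Y$.*

*(a) The set $D$ is simply connected.*

*(b) Suppose that, for some $k\ge2$, the subdivision has faces of codimension $k$ and each of them lies in at most $3k-2$ cells. Then there are continuous piecewise affine functions $g_1,\dots,g_N:Y\to R^n$ such that*

$$f^{-1}(y)=\{g_1(y),\dots,g_N(y)\}\qquad(y\in Y),$$

*and these $N$ points are distinct when $y\in D$.*

*In particular, a coherently oriented piecewise affine function whose subdivision is as in (b) is a homeomorphism of $R^n$.*

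Its local form extends Theorem 3.1(i) to the boundary of $D$.

THEOREM 4.2. *Let $f$ be piecewise affine and $y^*=f(x^*)\in cl\,D$. Suppose that $b_k\le3k-2$ at $x^*$ for some $k\in\{2,\dots,m\}$. Then $f^{-1}$ is pseudo-Lipschitzian around $(y^*,x^*)$ if and only if there are neighborhoods $U$ of $x^*$ and $V$ of $y^*$, and Lipschitzian piecewise affine functions $g_1,\dots,g_N$ on $V\cap Y$, such that*

$$f^{-1}(y)\cap U=\{g_1(y),\dots,g_N(y)\}\qquad(y\in V\cap Y),$$

*with distinct values when $y\in D$.*

We first record some consequences of lower semicontinuity. Near each of its points $y$, the set $Y$ coincides with $y+T_Y(y)$, where $T_Y(y)$ is its tangent cone. Lower semicontinuity at $(f(x),x)$ implies

$$ran\,f_x=T_Y(f(x)).\tag{7}$$

Indeed, for $w\in T_Y(f(x))$ and small $t>0$, the point $f(x)+tw$ has a preimage close to $x$.

Call $f$ *relatively open* if $D\ne\emptyset$ and (7) holds for all $x$. Such a function has the following properties.

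*All its matrices are nonsingular* (cf. [5], [6]). Some cell has a nonsingular matrix, since $D\ne\emptyset$. Suppose that such a cell $\Omega$ is adjacent to a cell $\Omega'$ with a singular matrix. Then $f(\Omega')$ lies in the affine hull of the image of their common wall. Interior points $x$ of $\Omega'$ near a relative interior point of that wall are mapped into $f(\Omega)$. At these points the right side of (7) has nonempty interior and the left side does not, a contradiction.

It follows that $f$ is proper, has finite fibers, and is an open map onto $Y$. Also $Y=cl\,D$. Each $f_x$ is relatively open, by (7) at points near $x$ and positive homogeneity.

*The sets $D$ and $int\,T_Y(y)$ are connected.* This follows from [6, Proposition 2.2], which states that the interior of the range is connected whenever all the matrices are nonsingular.

Finally, call a wall a *fold* if its two cells have opposite determinantal signs, and let $Z$ be the union of the folds. The function $f$ is coherently oriented exactly at the points outside $Z$, and these are mapped into $D$. At a relative interior point of a fold, $ran\,f_x$ is a half-space. By (7) and continuity,

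$$f^{-1}(D)=R^n\setminus Z.\tag{8}$$

The proofs of the two theorems use the following propositions. The first is proved in the Appendix.

PROPOSITION 4.3. *If $f$ is relatively open, then $D$ is simply connected.*

PROPOSITION 4.4. *Let $f$ be relatively open, and let $S$ be a ridge that lies in no fold and has $d(S)\ge2$. Then every face $F\subseteq S$ of codimension $k$ satisfies $K(F)\ge3k-1$.*

*Proof.* Let $E$ be a facet of $S$. We claim that at least three cells contain $E$ but not $S$. Consider $h=f_E$ on $R^3$, in which $S$ corresponds to a ray $v$. If $h$ is coherently oriented, the claim follows from Lemma 3.5(a).

Otherwise $E\subseteq Z$. By (7) and (8), $h$ is not onto, so $\deg h=0$. The cells containing $v$ have one determinantal sign, and at least two of their images contain a given generic point near $h(v)$. Since the degree is zero, that point also lies in the images of two cells of the opposite sign. These two cells do not contain $v$, and by (3) they are not adjacent. Lemma 3.4 supplies a third cell, proving the claim.

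At least $k-2$ facets of $S$ contain $F$. The cells found for different facets are different, because a cell containing two facets of $S$ contains $S$. Since $K(S)\ge5$, we obtain $K(F)\ge5+3(k-2)$. □

*Proof (of Theorem 4.1).* We use only that $f$ is relatively open. Part (a) is Proposition 4.3.

For (b), note that all cells have the same lineality space. So every ridge has a face of codimension $k$. By Proposition 4.4, every ridge lying in no fold has $d=1$. By Proposition 2.2(b) and Theorem 2.1, $f$ is a local homeomorphism outside $Z$.

By (8) and properness, $f:R^n\setminus Z\to D$ is a covering map with finitely many sheets. It is trivial by (a). Let $g_1,\dots,g_N$ be the inverses of $f$ on the sheets.

Fix $y\in Y$. For a small ball $V$ about $y$, the set $g_i(V\cap D)$ is connected. By properness, it lies in an arbitrarily small neighborhood of the finite set $f^{-1}(y)$. Hence $g_i$ has a limit at $y$, and so extends continuously to $Y$. Its values are among the $A_j^{-1}(y-a_j)$, so it is piecewise affine. Every $x\in R^n$ is in the closure of some sheet, and then $x=g_i(f(x))$ for the corresponding $i$. This proves (b).

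A coherently oriented $f$ is open and proper, and hence onto. In that case $Z=\emptyset$ and the covering space $R^n$ is connected, so $N=1$. □

*Proof (of Theorem 4.2).* The stated representation gives (1) at once.

Conversely, assume (1), and take $x^*=y^*=0$. Then (7) holds near the origin. By positive homogeneity, $h:=f_0$ is relatively open, with range $C=T_Y(0)$. The proof of Theorem 4.1 gives branches $g_1,\dots,g_N$ of $h^{-1}$ on $C$.

These branches are uniformly Lipschitzian along segments in $C$. Let $p\in C_1$ and $q\in C_2$, where $C_1$ and $C_2$ are images of cells of $h$. By Hoffman's error bound for linear inequalities, there is $z\in C_1\cap C_2$ with $\|p-z\|\le c\|p-q\|$, where $c$ depends only on $h$. The path from $p$ through $z$ to $q$ lies in $C$ and has length at most $(2c+1)\|p-q\|$. So each $g_i$ is Lipschitzian on $C$.

Finally, take a ball $V$ about the origin so small that $V\cap Y=V\cap C$ and $f=h$ on $U:=h^{-1}(V)$. □

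## 5. Appendix.

Here we prove Proposition 4.3. We need the following transfer theorem of Smith [12].

*Let $\varphi:X\to X'$ be a continuous finite-to-one surjection between connected polyhedra. Let $\mu$ be a positive integer-valued function on $X$ whose sum over every fiber is $N$. Suppose that the map sending each point of $X'$ to its fiber, counted with the multiplicities $\mu$, is continuous into the $N$th symmetric product of $X$. Then there is a homomorphism $\tau:H_*(X')\to H_*(X)$ such that $\varphi_*\tau$ is multiplication by $N$. In particular, $\varphi$ is surjective in rational homology.*

Let $f$ be relatively open. The set $R^n\setminus Z$ splits into two open sets according to the determinantal sign. By (8), each is mapped properly into the connected open set $D$, and so has a degree over $D$. Hence all generic points of $Y$ have the same number $N(f)$ of preimages. Put $\mu(x):=N(f_x)$.

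For $y\in Y$ and $y'\in Y$ close to $y$, the fiber $f^{-1}(y')$ is the disjoint union of the sets $x+f_x^{-1}(y'-y)$, where $x\in f^{-1}(y)$. Taking $y'$ generic and using (7), we get

$$\sum_{x\in f^{-1}(y)}\mu(x)=N(f).$$

Applying this identity to $f_x$ gives the following.

(9) *For $y'\in Y$ sufficiently close to $f(x)$, the points of $f^{-1}(y')$ near $x$ have total multiplicity $\mu(x)$.*

LEMMA 5.1. *If $f$ is relatively open, then $Y$ is simply connected. If, in addition, $f$ is piecewise linear, $n\ge3$ and $Y\ne R^n$, then $Y\setminus\{0\}$ is simply connected.*

*Proof.* Let $(X,Y_0)$ be $(R^n,Y)$ in the first case and $(R^n\setminus\{0\},Y\setminus\{0\})$ in the second. Then $X$ is simply connected, and $f:X\to Y_0$ is proper, open and onto. The polyhedron $Y_0$ has the homotopy type of a finite complex $\Gamma$.

In the second case we may take $\dim\Gamma\le n-2$. Indeed, $Y_0$ retracts radially onto a proper subcomplex of a triangulation of the boundary of $[-1,1]^n$. As long as such a subcomplex has an $(n-1)$-simplex, it has one with a free facet, which can be collapsed.

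Let $\pi:\widetilde Y\to Y_0$ be the universal covering, and lift $f$ to $\tilde f:X\to\widetilde Y$. The lift is open and proper, and hence onto. Since $f$ has finite fibers, $\pi$ has a finite number $s$ of sheets.

By (9) and properness, the weighted fibers of $\tilde f$ vary continuously and have constant total weight. By Smith's theorem, $\tilde f$ is surjective in rational homology. So $\widetilde Y$ has the rational homology of a point. In the second case, the group in dimension $n-1$ vanishes because $\dim\Gamma\le n-2$.

Euler characteristics now give $1=\chi(\widetilde Y)=s\,\chi(\Gamma)$. Hence $s=1$. □

*Proof (of Proposition 4.3).* We first make an observation. Let $Y_0$ be a simply connected, relatively open subset of $Y$ containing $D$. Suppose that $int\,T_Y(y)$ is simply connected for every $y\in Y_0$. Then $D$ is simply connected.

To see this, note that $Y_0$ has a basis of open sets $V$ for which $V\cap D$ is nonempty, connected and simply connected. Assign to each open $V\subseteq Y_0$ the set of sections over $V\cap D$ of the universal covering of $D$. This defines a sheaf on $Y_0$. Its restriction maps between basic sets are bijective, so it is locally constant. As $Y_0$ is simply connected, the sheaf has a global section. Thus the universal covering of $D$ has a section, and $D$ is simply connected.

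Now let $f$ be piecewise linear. We use induction on $n$. For $n\le2$, the connected set $D$ is the whole space, an open half-line, or an open sector, and the claim is clear.

Let $n\ge3$. We may assume $Y\ne R^n$, so that $0\notin D$. Take a nonzero $y=f(v)$. Since

$$f_v(u+tv)=f_v(u)+ty\qquad(t\in R),$$

the function $f_v$ induces a relatively open piecewise linear function from $R^n/Rv$ to $R^n/Ry$. The set $int\,T_Y(y)=int(ran\,f_v)$ is homeomorphic to the product of a line with the interior of the range of the induced function. By induction, it is simply connected. Lemma 5.1 and the observation, with $Y_0=Y\setminus\{0\}$, show that $D$ is simply connected.

For a general $f$, the piecewise linear case applies to every $f_x$. So every $int\,T_Y(y)$ is simply connected. Lemma 5.1 and the observation, with $Y_0=Y$, complete the proof. □
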